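\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[UKenglish]{babel}

\newcommand{\M}{\mathcal{M}}
\newcommand{\BP}{\mathbf{P}}
\newcommand{\ML}{\mathcal{L}(\Box)}
\newcommand{\SNCL}{\mathcal{L}(\blacktriangle)}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\prog}{\rightsquigarrow}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of the Characterization Theorem\\
for Strong Noncontingency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan proved that a modal formula, or a first-order formula in one free variable,
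is expressible in the logic of strong noncontingency exactly when it is
invariant under $\blacktriangle$-bisimulation. His proof uses saturated models,
ultrafilter extensions and van Benthem's theorem. We prove both statements, over
the class of all Kripke models, without these tools. The first-order case takes
one application of compactness. The modal case needs no compactness and comes
with an explicit equivalent formula. The first-order argument also works over
any class of models axiomatized by first-order sentences.
\end{abstract}

\section{Introduction}

On Hintikka's analysis of embedded questions \cite{Hintikka}, to know whether
$\phi$ is to know that $\phi$ in case $\phi$ holds, and to know that $\neg\phi$
in case it fails. Fan \cite{Fan} studies the corresponding modality
$\blacktriangle$ under the name \emph{strong noncontingency}. In a Kripke model,
$\blacktriangle\phi$ says that no step along the accessibility relation changes
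the current truth value of $\phi$. This truth condition also occurs in
Humberstone's work on agreement \cite{Humberstone}.

The central model-theoretic result of \cite{Fan} determines what the language
$\SNCL$ of this operator can express. It is the
$\blacktriangle$-bisimulation-invariant fragment both of standard modal logic
and of first-order logic \cite[Theorems 40 and 41]{Fan}. The modal half is
proved there from a Hennessy--Milner theorem for saturated models, the theory of
ultrafilter extensions, and two applications of compactness. The first-order
half is then deduced with the help of van Benthem's characterization theorem.

Our aim is to give a simpler proof of both halves. For a first-order formula, we
describe a bisimulation as the union of a sequence $Z_0,Z_1,\ldots$, where a
step from a pair in $Z_i$ is answered in $Z_{i+1}$. By compactness, a finite
part of this description already forces agreement on a given invariant formula.
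That finite part is met as soon as two worlds agree on a certain finite set of
$\SNCL$-formulas. This is a pared-down form of Lindstr\"om's coding of
back-and-forth systems \cite{Lindstrom}. For a modal formula, it is enough to
compare a model with its reflexive closure. The only theorem that these proofs
take from elsewhere is the compactness of first-order logic.

Section~\ref{sec.lang} fixes the languages and their semantics.
Section~\ref{sec.bis} recalls $\blacktriangle$-bisimulation and proves the
characterization. Section~\ref{sec.related} compares the proof with earlier ones
and records the sources of its ideas, and Section~\ref{sec.concl} concludes.

\section{Language and Semantics}\label{sec.lang}

Throughout, $\BP$ is a set of propositional variables, of any cardinality.

\begin{definition}[Languages]
The languages $\SNCL$ and $\ML$ are given, respectively, by
\[
\phi::=\top\mid p\mid\neg\phi\mid(\phi\land\phi)\mid\blacktriangle\phi
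\quad\text{and}\quad
\phi::=\top\mid p\mid\neg\phi\mid(\phi\land\phi)\mid\Box\phi,
\]
where $p\in\BP$. The \emph{first-order language} has equality, a binary
predicate $R$, and a unary predicate $P_p$ for each $p\in\BP$. We write
$\alpha(x)$ for a formula of this language with at most $x$ free.
\end{definition}

The other Boolean connectives are abbreviations. The empty conjunction is
$\top$, and the empty disjunction is $\neg\top$.

\begin{definition}[Semantics]
A \emph{model} $\M=\lr{S,R,V}$ consists of a set $S\neq\emptyset$, a relation
$R\subseteq S\times S$ and a map $V:\BP\to\mathcal{P}(S)$. A variable $p$ is
true at the worlds in $V(p)$, the Boolean clauses are classical, and
\[
\begin{array}{lcl}
\M,s\vDash\Box\phi&\Leftrightarrow&
\M,t\vDash\phi\text{ for all $t$ with $sRt$},\\
\M,s\vDash\blacktriangle\phi&\Leftrightarrow&
(\M,s\vDash\phi\Leftrightarrow\M,t\vDash\phi)\text{ for all $t$ with $sRt$}.
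\end{array}
\]
We also regard $\M$ as a first-order structure in which $P_p$ denotes $V(p)$,
and write $\M,s\vDash\alpha$ when $s$ satisfies $\alpha(x)$ in it. Two formulas,
from any of the three languages, are \emph{equivalent} if they are true at the
same pointed models $(\M,s)$.
\end{definition}

In the disjoint union $\M\uplus\M'$, each world keeps its successors and its
true variables. An induction on formulas therefore gives the following.

\begin{fact}\label{fact.union}
A world of $\M$ or of $\M'$ satisfies the same $\SNCL$-formulas in its own model
as in $\M\uplus\M'$.
\end{fact}

\section{Bisimulation and Characterization Results}\label{sec.bis}

We first establish two properties of the back-and-forth conditions for
$\blacktriangle$, and then derive the characterization from them.

\subsection{Bisimulation}

It is convenient to state the conditions for two relations, one holding before a
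step and one after it.

\begin{definition}[$\blacktriangle$-bisimulation]\label{def.bis}
Let $X$ and $Y$ be binary relations on a model $\lr{S,R,V}$. We write $X\prog Y$
if, whenever $sXs'$,
\begin{description}
\item[(Forth)] for each $t$ with $sRt$, either $sYt$, or $s'Rt'$ and $tYt'$ for
some $t'$;
\item[(Back)] for each $t'$ with $s'Rt'$, either $s'Yt'$, or $sRt$ and $tYt'$
for some $t$.
\end{description}
A \emph{$\blacktriangle$-bisimulation} is a nonempty relation $Z$ such that
$Z\prog Z$ and $Z$-related worlds agree on all $p\in\BP$. Pointed models
$(\M,s)$ and $(\M',s')$ are \emph{$\blacktriangle$-bisimilar} if some
$\blacktriangle$-bisimulation on $\M\uplus\M'$ contains $(s,s')$. A formula is
\emph{invariant under $\blacktriangle$-bisimulation} if
$\blacktriangle$-bisimilar pointed models always agree on it.
\end{definition}

This is \cite[Definition 24]{Fan}, with the hypothesis $(s,t)\notin Z$ of the
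forth clause rewritten as the alternative $sZt$, and likewise for the back
clause. Note that (Back) follows from (Forth) when $X$ and $Y$ are symmetric.

The easy direction of the characterization is the usual induction, as in
\cite{Fan}.

\begin{proposition}\label{prop.inv}
Every $\SNCL$-formula is invariant under $\blacktriangle$-bisimulation.
\end{proposition}

\begin{proof}
By Fact~\ref{fact.union}, it suffices to show that worlds related by a
$\blacktriangle$-bisimulation $Z$ on a single model agree on all
$\SNCL$-formulas. The atomic and Boolean cases are immediate. Assume the claim
for $\phi$, and let $sZs'$. If $s\nvDash\blacktriangle\phi$, then $s$ disagrees
on $\phi$ with a successor $t$. So $sZt$ fails, and (Forth) gives $t'$ with
$s'Rt'$ and $tZt'$. By the claim for $\phi$, the worlds $s'$ and $t'$ also
disagree on $\phi$, whence $s'\nvDash\blacktriangle\phi$. The converse uses
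(Back) in the same way.
\end{proof}

For the other direction we need some finite sets of formulas.

\begin{definition}[Descriptions]\label{def.desc}
Let $\Phi\subseteq\SNCL$ be finite. A \emph{$\Phi$-description} is a
conjunction, taken in a fixed order, obtained by choosing one of $\phi$ and
$\neg\phi$ for each $\phi\in\Phi$. Given a finite $Q\subseteq\BP$, put
\[
\Phi_0=Q,\qquad
\Phi_{k+1}=\Phi_k\cup
\{\blacktriangle\delta\mid\delta\text{ is a $\Phi_k$-description}\}.
\]
In a model, $sE_kt$ means that $s$ and $t$ agree on all formulas in $\Phi_k$.
\end{definition}

Each $\Phi_k$ is finite and includes $Q$. Every world satisfies exactly one of
the finitely many $\Phi_k$-descriptions, and $sE_kt$ holds iff $s$ and $t$
satisfy the same one.

\begin{lemma}\label{lem.step}
For every finite $Q\subseteq\BP$ and every $k$, we have $E_{k+1}\prog E_k$ in
every model.
\end{lemma}

\begin{proof}
Both relations are symmetric, so we check only (Forth). Suppose that
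$sE_{k+1}s'$ and $sRt$, but not $sE_kt$. The $\Phi_k$-description $\delta$ of
$t$ is then false at $s$, so $s\vDash\neg\delta\land\neg\blacktriangle\delta$.
Since $s$ and $s'$ agree on $\Phi_{k+1}$, also
$s'\vDash\neg\delta\land\neg\blacktriangle\delta$. Hence some successor $t'$ of
$s'$ satisfies $\delta$, which means that $tE_kt'$.
\end{proof}

\subsection{Characterization Results}

We use compactness in the following form: in any first-order vocabulary, a
consequence of a set of sentences is a consequence of a finite subset of it.

For a unary predicate $A$, let $\alpha^A$ and $\alpha^{\neg A}$ result from
restricting all quantifiers of $\alpha$ to $A$ and to its complement,
respectively. Thus an element of $A$ satisfies $\alpha^A$ iff it satisfies
$\alpha$ in the substructure on $A$, and similarly for the complement.

\begin{theorem}\label{thm.fo}
For a first-order formula $\alpha(x)$, the following are equivalent:
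\begin{enumerate}
\item[(a)] some $\SNCL$-formula is equivalent to $\alpha$;
\item[(b)] $\alpha$ is invariant under $\blacktriangle$-bisimulation.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop.inv} gives (a)$\Rightarrow$(b), so assume (b). Add to the
vocabulary constants $a,b$, a unary predicate $A$, and binary predicates
$Z_0,Z_1,\ldots$. Let $T$ consist of the following sentences, for all
$i\in\mathbb{N}$ and $p\in\BP$:
\begin{gather}
Aa\land\neg Ab\land Z_0ab\land\forall x\forall y\,(Rxy\to(Ax\lra Ay)),
\label{ax.start}\\
\forall x\forall y\,(Z_ixy\to(P_px\lra P_py)),\label{ax.atoms}\\
Z_i\prog Z_{i+1}.\label{ax.step}
\end{gather}
Here \eqref{ax.step} abbreviates the first-order sentence that states (Forth)
and (Back).

By \eqref{ax.start}, a structure satisfying $T$ is an expansion of a disjoint
union $\M\uplus\M'$, where $A$ is the domain of $\M$, $a$ lies in $\M$, and $b$
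lies in $\M'$. The relation $Z=\bigcup_iZ_i$ contains $(a,b)$ and respects all
variables by \eqref{ax.atoms}. Moreover $Z\prog Z$, since each pair in $Z$ lies
in some $Z_i$, and $Z_i\prog Z_{i+1}\subseteq Z$. So $(\M,a)$ and $(\M',b)$ are
$\blacktriangle$-bisimilar, and (b) yields
\[
T\vDash\alpha^A(a)\lra\alpha^{\neg A}(b).
\]
By compactness, there are $n\in\mathbb{N}$ and a finite $Q\subseteq\BP$ such
that this biconditional follows from the set $T'$ consisting of
\eqref{ax.start}, the sentences \eqref{ax.atoms} with $i\leq n$ and $p\in Q$,
and the sentences \eqref{ax.step} with $i<n$. Define $\Phi_k$ and $E_k$ from
this $Q$.

Now let $(\M,s)$ and $(\M',s')$ be any pointed models that satisfy the same
$\Phi_n$-description. In $\M\uplus\M'$, interpret $A$ as the domain of $\M$, the
constants $a,b$ as $s,s'$, and
\[
Z_0,Z_1,\ldots,Z_n\quad\text{as}\quad E_n,E_{n-1},\ldots,E_0.
\]
Then \eqref{ax.start} holds by Fact~\ref{fact.union}. The required instances of
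\eqref{ax.atoms} hold because $Q\subseteq\Phi_k$ for all $k$, and those of
\eqref{ax.step} hold by Lemma~\ref{lem.step}. We have a model of $T'$, so
$\M,s\vDash\alpha$ iff $\M',s'\vDash\alpha$.

Thus the $\Phi_n$-description of a pointed model determines whether it satisfies
$\alpha$. Hence $\alpha$ is equivalent to the finite disjunction of those
$\Phi_n$-descriptions that are true at some pointed model satisfying $\alpha$.
\end{proof}

Every $\ML$-formula is equivalent to a first-order formula, obtained by writing
out its truth condition. So Theorem~\ref{thm.fo} already contains the modal half
of the characterization. That half also has a direct proof, which names the
equivalent formula. Translate $\ML$ into $\SNCL$ by
\[
\begin{gathered}
\top^*=\top,\qquad p^*=p,\qquad(\neg\phi)^*=\neg\phi^*,\qquad
(\phi\land\psi)^*=\phi^*\land\psi^*,\\
(\Box\phi)^*=\phi^*\land\blacktriangle\phi^*.
\end{gathered}
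\]

\begin{theorem}\label{thm.modal}
For $\phi\in\ML$, the following are equivalent:
\begin{enumerate}
\item[(a)] some $\SNCL$-formula is equivalent to $\phi$;
\item[(b)] $\phi$ is invariant under $\blacktriangle$-bisimulation;
\item[(c)] $\phi^*$ is equivalent to $\phi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (c) implies (a), and (a) implies (b) by Proposition~\ref{prop.inv}. For
the remaining implication, let $\M=\lr{S,R,V}$, and let $\M^r$ be $\M$ with a
loop added at every world. A formula $\chi\land\blacktriangle\chi$ is true at
$s$ iff $\chi$ is true at $s$ and at all its successors. By induction on
$\psi\in\ML$, we therefore have, for all $s\in S$,
\begin{equation}\label{eq.refl}
\M^r,s\vDash\psi\quad\Leftrightarrow\quad\M,s\vDash\psi^*.
\end{equation}

Write the worlds of $\M\uplus\M^r$ as $w_0$ and $w_1$ for $w\in S$, and put
\[
Z=\{(w_i,w_j)\mid w\in S,\ i,j\in\{0,1\}\}.
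\]
This relation is nonempty and symmetric, and it respects all variables. For
(Forth), take $w_iZw_j$ and a successor $v_i$ of $w_i$. If $v=w$, then
$w_iZv_i$. Otherwise $wRv$, so $v_j$ is a successor of $w_j$, and $v_iZv_j$.
Hence $(\M,s)$ and $(\M^r,s)$ are $\blacktriangle$-bisimilar. By (b) and
\eqref{eq.refl}, $\M,s\vDash\phi$ iff $\M^r,s\vDash\phi$ iff
$\M,s\vDash\phi^*$.
\end{proof}

The proof of Theorem~\ref{thm.fo} never alters the two models being compared.
For this reason it also applies to, for instance, the transitive, the symmetric
and the Euclidean models.

\begin{corollary}
Let $\mathbb{M}$ be the class of all models of a set $\Sigma$ of sentences of
the first-order language. Then $\alpha(x)$ is equivalent on $\mathbb{M}$ to an
$\SNCL$-formula iff any two $\blacktriangle$-bisimilar pointed models from
$\mathbb{M}$ agree on $\alpha$.
\end{corollary}

\begin{proof}
In the proof of Theorem~\ref{thm.fo}, add $\sigma^A$ and $\sigma^{\neg A}$, for
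all $\sigma\in\Sigma$, to both $T$ and $T'$. These sentences say that
$\M,\M'\in\mathbb{M}$. In the last two paragraphs of that proof, consider only
pointed models from $\mathbb{M}$.
\end{proof}

\section{The Related Work}\label{sec.related}

Theorem~\ref{thm.fo} and the equivalence of (a) and (b) in
Theorem~\ref{thm.modal} are due to Fan \cite{Fan}, who uses the same argument
for the logic of essence and accident in \cite{FanEssence}. Our numbering and
comparison refer to the preprint \cite{Fan}; the journal version is
\cite{FanJournal}. The axiomatizations in that paper are independent of the
characterization, and we do not revisit them.

Fan's first-order result rests on van Benthem's theorem, so a complete proof
along his route includes a proof of that theorem. The textbook proof passes to
$\omega$-saturated elementary extensions \cite[Section 2.6]{BRV}. Otto's
elementary proof \cite{Otto} shows by an Ehrenfeucht--Fra\"iss\'e game that an
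invariant formula depends only on a bounded neighbourhood of the current world.
Van Benthem \cite{vB} obtains this finite depth property from compactness and
relativization instead; see also \cite[Section 3.1]{BCV}. Both of these
arguments go on to unravel the models, in order to get invariance under bounded
bisimulation, and finish with finite descriptions. One would then still have to
pass from $\Box$ to $\blacktriangle$. The proof of Theorem~\ref{thm.fo} keeps
only compactness, relativization and the descriptions. It has no locality step,
no unravelling and no detour through $\ML$.

The idea of placing two structures and a graded back-and-forth system inside one
structure, and applying compactness, is Lindstr\"om's \cite{Lindstrom}; a modern
account is \cite[Section 2.1]{BCV}. Related arguments are used for preservation
theorems by Barwise and van Benthem \cite{BvB}, and for modal Lindstr\"om
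theorems by Enqvist \cite{Enqvist}. We claim no novelty for the general method.
Our observation is that very little of it is needed here. One predicate for each
level replaces the coded index order, and the exceptional clause of
$\blacktriangle$-bisimulation causes no trouble, because $Y$ occurs only
positively in $X\prog Y$. The relation $\prog$ is modelled on Sangiorgi's
progressions \cite{Sangiorgi}, and descriptions adapt the familiar modal normal
forms \cite{Fine}.

The translation $\phi\mapsto\phi^*$ is the boxdot translation written with
$\blacktriangle$. Fan uses it on reflexive models \cite[Proposition 12]{Fan}.
For the essence operator, insensitivity to loops goes back to Marcos
\cite{Marcos}, and the counterpart of \eqref{eq.refl} is Lemma 5.1 of Gilbert
and Venturi \cite{GV}, who use it to transfer soundness results. Their transfer
methods are generalized in \cite{Yago}. What Theorem~\ref{thm.modal} adds is
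that \eqref{eq.refl}, together with a single bisimulation, gives the whole modal
characterization.

\section{Conclusion and Future Work}\label{sec.concl}

We have characterized $\SNCL$ within first-order logic by one application of
compactness, and within modal logic by adding loops. The modal argument remains
valid when only finite models are considered, since $\M^r$ is finite whenever
$\M$ is. The first-order argument does not cover that setting, and it gives no
explicit bound on $n$ in terms of $\alpha$. Otto's longer game argument achieves
both for $\ML$. It would be interesting to know whether they can be had for
$\SNCL$ by a proof as short as that of Theorem~\ref{thm.fo}.

\end{document}
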